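# Constraint replacement: How many rows it takes to tighten a mixed integer program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coefficient strengthening and constraint replacement improve a formulation without ever weakening its LP relaxation. We ask how strong the result can be if at most $K$ new or modified rows are present at any time, while the number of steps is unlimited.

Our main theorem concerns programs with $n$ integer variables and full recourse. This means that the projection on the integer variables is integral, and that each of its integer points leaves a full-dimensional set of continuous solutions. If every step is justified by a disjunction with at most $s$ terms, the final formulation is no stronger than one branch-and-bound tree for the original formulation with at most $(s(n+1)^K)^K$ leaves. The tree branches on splits and on the disjunctions that were used.

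We obtain a two-sided result for mixed 0-1 programs in which every 0-1 vector leaves a full-dimensional set, when each step uses one binary variable. The number of rows needed to reach a bound lies between $\sqrt{\sigma}-1$ and $\sigma$, where $\sigma$ is the least Strahler number of a tree that proves the bound by branching on variables. Both orders of magnitude occur.

Some assumption of this kind is necessary. Strengthening the coefficients of two additional rows reproduces any variable-branching proof that a mixed 0-1 program is infeasible, with $O(n)$ steps per leaf.

**Keywords:** Mixed integer programming, Coefficient strengthening, Cutting plane, Branch-and-bound

## 1 Introduction

A formulation of a mixed integer linear program (MILP) should be both tight and small. Cutting planes improve the first property at the expense of the second. Preprocessing avoids this conflict by rewriting rows that are already present (see Bradley, Hammer and Wolsey [4] and Savelsbergh [13]).

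Andersen and Pochet [1] developed this idea into a general method. A row is replaced by a dominating row that is valid for some relaxation of the mixed integer set, and the operation is repeated. They characterized the formulations at which the process stops for a fixed relaxation. On their hardest instance, they derived the relaxation from the current formulation and one binary variable, added Gomory cuts, and removed a cut only when it was redundant. Each improvement can then make further improvements possible. They measured by experiment how much of the integrality gap such a process closes.

In this paper we study that question theoretically. We allow any number of steps in any order. We require only that the relaxation never grows and that at most $K$ rows differ from the original ones at any time. The answer is expressed in terms of branch-and-bound.

- For programs with full recourse, one tree reproduces the whole process, and its size is bounded independently of the number of steps (Theorem 1).
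- For mixed 0-1 programs and variable disjunctions there is a converse (Theorem 2). If every 0-1 vector leaves a full-dimensional set of continuous solutions, the two directions determine the number of rows needed up to a square (Corollary 1).
- For proving infeasibility of a mixed 0-1 program with one variable per step, two rows always suffice and one does not (Theorem 3 and Proposition 1).

The closest earlier work compares the *length* of a cutting plane proof with the size of a tree. Dash [7] and Basu, Conforti, Di Summa and Jiang [3] showed that, for 0-1 polytopes, lift-and-project cuts [2] simulate branching on variables. In the other direction, $T$ cuts from two-term disjunctions are trivially simulated by a tree with $2^T$ leaves. In [3] it is shown that an exponential loss can occur, and that the loss is polynomial in $T$ in fixed dimension. These upper bounds give no information when $T$ is unlimited.

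The *space* of cutting plane proofs was studied by Cook [6] and by Galesi, Pudlák and Thapen [11]. The latter refute every infeasible 0-1 system with five inequalities in memory, by running through all 0-1 points in lexicographic order. Their model allows rounding and allows any inequality to be erased. Theorem 3 borrows their idea of recording a search position in one inequality. It follows an arbitrary tree with polynomial overhead and never weakens the relaxation. Theorem 1 shows that no constant number of rows can do the same for the bounds of programs with full recourse.

We consider a rational polyhedron $P$ of points $z=(x,y)\in\mathbb R^n\times\mathbb R^p$ and the mixed integer set
$$P_I:=\{(x,y)\in P: x\in\mathbb Z^n\}.$$
A *row* is an inequality $h\ge0$, where $h$ is a rational affine function. The vector of coefficients of $y$ in $h$ is written $h^y$. The *fiber* of a polyhedron $Q$ at $x$ is $Q(x):=\{y:(x,y)\in Q\}$. A set $D\subseteq\mathbb R^n$ is identified with $D\times\mathbb R^p$.

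In a mixed 0-1 program, $P$ lies in the box $B:=[0,1]^n\times\mathbb R^p$. A *literal* is one of the functions $x_j$ and $1-x_j$. For a face $F$ of $B$, we write $d_F$ for the sum of the literals that vanish on $F$.

Section 2 relates constraint replacement to branch-and-bound. Section 3 treats proofs of infeasibility. Section 4 applies the results to a formulation of the maximum cut problem. All proofs are collected in the appendix.

## 2 Theoretical foundation

We define the processes to be compared in Section 2.1 and state the geometric lemma behind our upper bounds in Section 2.2. General mixed integer programs are treated in Section 2.3, and mixed 0-1 programs in Section 2.4.

### 2.1 Strengthening sequences and branch-and-bound trees

A *disjunction* is a finite family of polyhedra in $\mathbb R^n$, called *terms*, whose union contains $\mathbb Z^n$. For a mixed 0-1 program, the union need only contain $\{0,1\}^n$. A *split* is a disjunction $d\le0\ \vee\ d\ge1$, where $d$ is an affine function of $x$ whose coefficients and constant term are integers. We call such a function *integral*.

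**Definition 1** *A strengthening sequence of width $K$ is a sequence of polyhedra $P=P_0\supseteq P_1\supseteq\dots\supseteq P_T$ with the following properties.*

*(i) Each $P_t$ is obtained from $P$ by adding at most $K$ rows.*

*(ii) For each $t\ge1$ there is a disjunction $\mathcal D_t$ such that $P_t\cap D=P_{t-1}\cap D$ for every term $D$ of $\mathcal D_t$.*

Condition (ii) says that the new rows are valid for the relaxation $R=\mathrm{Conv}\big(\bigcup_{D\in\mathcal D_t}P_{t-1}\cap D\big)$. In particular, $P_I\subseteq P_T$. An original row that has been strengthened counts as one of the $K$ rows in (i), because its old version remains valid and can be kept for free.

The definition covers the following operations.

- Strengthening a coefficient with the relaxation given by $x_j\in\{0,1\}$.
- Strengthening a coefficient by pure branch-and-bound with a node limit. The terms are then the leaves of that search.
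- Adding a disjunctive cut, such as a mixed integer Gomory cut.
- Deleting a redundant row.

Strengthening relative to $\mathrm{Conv}(P_I)$ in a mixed 0-1 program is also a step, but it may need $2^n$ terms.

In a *branch-and-bound tree*, the children of a node are its intersections with the terms of a disjunction. The tree *proves* $g\ge0$ if this inequality holds on $P\cap L$ for every leaf $L$.

**Definition 2** *A tree reproduces $P_T$ if $P\cap L=P_T\cap L$ for every leaf $L$.*

Such a tree uses only the original formulation, and it proves every inequality that is valid for $P_T$. It therefore matches the LP bound of $P_T$ for all objective functions at once.

A *variable tree* has root $B$ and branches only on disjunctions $x_j=0\vee x_j=1$, with $x_j$ not yet fixed. Its nodes are faces of $B$. The *Strahler number* of a leaf is $0$. If the children of a node have numbers $\sigma_0$ and $\sigma_1$, the node has number $\max\{\sigma_0,\sigma_1\}$ when these differ, and $\sigma_0+1$ otherwise. The number of a tree is that of its root.

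The following standard facts are proved by induction (see Ehrenfeucht and Haussler [9], who call this number the rank). A variable tree with Strahler number $\sigma$ has between $2^\sigma$ and $(n+1)^\sigma$ leaves, and it has a leaf at depth at most $\sigma$. Restricting the tree to a face does not increase $\sigma$. Attaching trees with number at most $\sigma'$ to its leaves gives a tree with number at most $\sigma+\sigma'$.

### 2.2 Covering a convex set by few faces

Consider a facet of the final formulation. As the relaxation shrinks, more and more of this facet comes to lie on the boundary of the relaxation. Each row accounts for one face of the facet. The following lemma turns such a history into a tree.

**Lemma 1** *Let $C\subseteq\mathbb R^{n+p}$ be convex, let $\mathcal D_1,\dots,\mathcal D_T$ be disjunctions, and let $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_T=C$. Assume the following for every $t\geq 1$.*

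*(a) $E_t$ is a union of at most $K$ sets $C\cap\{d=0\}$, where $d$ is integral and non-negative on $C$.*

*(b) $E_t\setminus E_{t-1}$ meets no term of $\mathcal D_t$.*

*Then there is a tree of splits with Strahler number at most $K$ and at most $(n+1)^K$ leaves such that, for each leaf $L$, the set $C\cap L$ is empty or meets no term of some $\mathcal D_t$. If $C\subseteq B$ and every $d$ is a sum of literals, the tree can be chosen to be a variable tree.*

The tree does not retrace the steps of the sequence. It follows the first face that is covered as this face grows. At all times one of the $K$ sets is occupied by that face, so at most $K-1$ are available in the regions that branch away from it.

### 2.3 A relationship between constraint replacement and branch-and-bound

**Definition 3** *The formulation $P$ has full recourse if its projection on the $x$-space is the convex hull of its integer points, and $P(x)$ has non-empty interior in $\mathbb R^p$ for each of these integer points.*

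In such a formulation, the integrality gap comes from the rows that link $x$ and $y$. An example is the minimization of a sum of convex piecewise linear functions over the integer points of an integral polyhedron, written with epigraph variables. This includes Benders master problems with an integral first stage and only optimality cuts. It also includes the usual one-sided linearizations of unconstrained binary polynomial optimization.

**Theorem 1** *Let $P$ have full recourse. Consider a strengthening sequence of width $K$ whose disjunctions have at most $s$ terms each. Suppose that $P_T$ is obtained from $P$ by adding $k\le K$ rows. Then $P_T$ is reproduced by a tree with at most*
$$\big(s\,(n+1)^K\big)^k$$
*leaves that branches only on splits and on the disjunctions of the sequence.*

The bound does not depend on the number of steps, the number of continuous variables, the number of original rows or the size of the coefficients. With split cuts and a fixed number of rows, an arbitrarily long reformulation achieves no more than a tree of polynomial size. If every tree of splits that proves a given bound has $2^{\Omega(n)}$ leaves, then reaching that bound with split cuts requires width $\Omega(\sqrt{n/\log n})$.

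### 2.4 The number of rows needed for a mixed 0-1 program

For variable disjunctions we obtain a sharper statement and a converse. The recourse assumption can also be made separately for each leaf.

**Definition 4** *A face of $B$ is slack if it contains a point $z^\circ\in P_I$ with the following property: every inequality that is valid for $P_I$ and tight at $z^\circ$ is valid for $B$.*

In a pure 0-1 program, a feasible point has this property if all of its $n$ neighbours in the cube are feasible.

**Theorem 2** *Let $P\subseteq B$.*

*(i) Consider a strengthening sequence of width $K$ in which each disjunction is the set of leaves of a variable tree with Strahler number at most $q$. Suppose that $P_T$ is obtained from $P$ by adding $k\le K$ rows. Then there is a variable tree with Strahler number at most $k(K+q)$ such that $P\cap L=P_T\cap L$ for every slack leaf $L$.*

*(ii) Suppose that $g$ is bounded below on $P$, and that a variable tree with Strahler number $\sigma$ proves $g\ge0$. Then there is a strengthening sequence of width $\sigma$ that uses only disjunctions $x_j\in\{0,1\}$ and ends in $P\cap\{g\ge0\}$.*

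Part (ii) is the easy direction. It combines the lifting argument of [3, 7] with the usual way of evaluating a tree in small space (see Esteban and Torán [10]). In part (i), a limit of $N$ leaves on each strengthening problem gives $q\le\log_2N$.

**Corollary 1** *Let $P\subseteq B$, and assume that $P(x)$ has non-empty interior for every $x\in\{0,1\}^n$. Let $g\ge0$ be valid for $P_I$. Let $K^*$ be the least width of a sequence with disjunctions $x_j\in\{0,1\}$ whose last member satisfies $g\ge0$. Let $\sigma^*$ be the least Strahler number of a variable tree that proves $g\ge0$. Then*
$$K^*\le\sigma^*\le K^*(K^*+1).$$
*There are instances with arbitrarily large $\sigma^*$ for which $\sigma^*\le K^*+1$, and others for which $\sigma^*\ge K^*(K^*+1)/2$.*

Theorem 2 also applies to some pure 0-1 programs. We illustrate this on the knapsack problem of Jeroslow [12].

**Corollary 2** *Let $n$ be odd, and consider $\max\{\sum_jx_j: 2\sum_jx_j\le n,\ x\in\{0,1\}^n\}$. If $K(K+q)<(n-1)/2$, no sequence as in Theorem 2(i) closes any part of the integrality gap.*

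## 3 Effect of two additional rows

We now turn to infeasible mixed 0-1 programs. These also arise in proofs of optimality. A tree that proves $c^Tz\ge\gamma$ shows that $P\cap\{c^Tz\le\gamma-\epsilon\}$ has no mixed integer point for any $\epsilon>0$.

An *elementary step* replaces a row $h\ge0$ by $h-\mu v\ge0$, where $\mu\ge0$ and $v$ is a literal, the surplus of another row or the constant $1$. For some $j$, the new row must hold at all points of the current formulation with $x_j\in\{0,1\}$. Rows may be rescaled by positive factors. These are the coefficient strengthening operations of [1], except that $\mu$ need not be as large as possible.

**Theorem 3** *Let $\emptyset\ne P\subseteq B$, and suppose that a variable tree has $N$ leaves, none of which meets $P$. Add two copies of the row $1\ge0$ to $P$. Then at most $8(n+1)N$ elementary steps on these two rows make the LP relaxation empty. All coefficients have size polynomial in the encoding size of $P$.*

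One row records the position of a depth-first search of the tree. The other row is strengthened until it records the next position, and the two rows then exchange roles.

The number two is best possible. Consider the cropped cube of Chvátal, Cook and Hartmann [5],
$$Q_n:=\Big\{x\in[0,1]^n:\ \sum_j|x_j-v_j|\ge\tfrac12\ \text{ for all }v\in\{0,1\}^n\Big\}.$$
It contains no 0-1 point, but it contains the midpoint of any two distinct 0-1 points.

**Proposition 1** *No strengthening sequence of width one with disjunctions $x_j\in\{0,1\}$ removes the centre of the cube from $Q_5$.*

A convex set that misses $Q_n$ contains at most one 0-1 point. Any tree that reproduces the empty set from $Q_n$ therefore has at least $2^n$ leaves, whereas width two suffices by Theorem 3. Hence the recourse assumption cannot be dropped from Theorem 1.

## 4 Strengthening a maximum cut formulation

Consider the maximum cut problem on $r$ vertex-disjoint triangles, so that $n=3r$:
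$$\begin{aligned}\max\quad&\textstyle\sum_{uv}y_{uv}\\ \text{s.t.}\quad&y_{uv}\le x_u+x_v,&&\text{for every edge }uv,\\&y_{uv}\le2-x_u-x_v,&&\text{for every edge }uv,\\&x\in\{0,1\}^n.\end{aligned}$$
The LP value is $3r$ and the optimal value is $2r$. All fibers are full-dimensional. Each row defines a facet of $\mathrm{Conv}(P_I)$, because it can be tight for three of the four values of $(x_u,x_v)$, with the other binary variables arbitrary and the other continuous variables arbitrarily small. The formulation is thus optimal in the sense of [1], and any progress must come from additional rows.

For each triangle, the inequality $y_{12}+y_{13}+y_{23}\le2$ follows from the disjunction on one of its vertices. The sum of these $r$ cuts is a single row that closes the gap. If the relaxation may be weakened along the way, two rows suffice: one holds a partial sum and the other holds the next cut. In a strengthening sequence this is not allowed, since a sum does not dominate its summands.

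**Proposition 2** *For the formulation above, the following statements hold.*

*(i) With disjunctions $x_j\in\{0,1\}$, the gap can be closed in width $K$ if $K(K+1)/2\ge r$. It cannot be closed if $K(K+1)<r$.*

*(ii) With the same disjunctions, closing the gap with only one added row in the final formulation requires width at least $r-1$. Width $r$ suffices.*

*(iii) With arbitrary disjunctions of at most $s$ terms, closing a fraction $\alpha$ of the gap in width $K$ requires*
$$K\ln s+K^2\ln(n+1)\ge\alpha^2r/2.$$

Thus $\Theta(\sqrt n)$ additional rows are necessary and sufficient with one binary variable per step. Gomory cuts, or any cuts from disjunctions with polynomially many terms, save at most a factor $O(\sqrt{\log n})$. This remains true if only one percent of the gap is to be closed.

## 5 Concluding Remarks

For programs with full recourse, reformulating with few rows and never weakening the relaxation is no stronger than a bounded amount of branching. In the 0-1 setting of Corollary 1, the number of rows and the Strahler number determine each other up to a square. Infeasible 0-1 programs behave differently, since two rows can carry out a complete search on the variables.

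The results have limits. The bounds of Theorems 1 and 2 are informative for 0-1 programs only when $kK$ is small compared with $n$. Theorem 1 does not cover fixed-charge models in which a binary variable forces a continuous variable to zero. Theorem 3 requires carefully chosen steps, and it does not show that greedy strengthening succeeds. Finally, we do not know whether some instance needs width linear in $n$ to close a fixed fraction of its gap.

## Appendix. Proofs

PROOF OF LEMMA 1. We may assume $C\ne\emptyset$. Call the non-empty sets in (a) the *members* at time $t$. There are none at time $0$.

Every non-empty convex set $Z\subseteq E_t$ lies in a single member at time $t$. Indeed, a relative interior point of $Z$ lies in some member $C\cap\{d=0\}$, and $d\ge0$ on $Z$ then forces $d=0$ on $Z$. Hence each member at time $t-1$ lies in a member at time $t$, and $C$ is a member at time $T$.

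For a node $S$ that meets $C$, let $\beta(S)$ be the first time at which $C\cap S$ lies in one member. Let $w(S)$ be the largest number of members that meet $S$ at a time $t<\beta(S)$. Put $w(S)=0$ if $S$ misses $C$. We always have $w(S)\le K$. By induction on $w(S)$, we build a suitable tree below $S$ with Strahler number at most $w(S)$ and at most $(n+1)^{w(S)}$ leaves.

If $w(S)=0$ and $S$ meets $C$, then $C\cap S\subseteq E_{\beta(S)}\setminus E_{\beta(S)-1}$. By (b), every node with $w(S)=0$ can therefore be a leaf.

Now let $w:=w(S)\ge1$ and $\beta:=\beta(S)$. Let $t_1<\beta$ be the first time at which a member meets $S$. For $t_1\le t\le\beta$, choose a member $Z_t$ at time $t$ such that
$$\emptyset\ne Z_{t_1}\cap S\subseteq Z_{t_1+1}\cap S\subseteq\dots\subseteq Z_\beta\cap S=C\cap S.$$

We construct a path from $S$ by processing $t=\beta-1,\dots,t_1$. Before $t$ is processed, the current node $V$ satisfies $C\cap V=Z_{t+1}\cap S$. If $Z_t\cap S=Z_{t+1}\cap S$, nothing is done. Otherwise write $Z_t=C\cap\{d=0\}$, and split $V$ into $V\cap\{d\le0\}$ and the *side node* $S':=V\cap\{d\ge1\}$. The first of these meets $C$ exactly in $Z_t\cap S$, and it becomes the current node.

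We claim that $w(S')\le w-1$. Suppose that $S'$ meets $C$. Since $C\cap S'\subseteq Z_{t+1}$, we have $\beta(S')\le t+1$, so only times $\tau\le t$ matter. For $\tau<t_1$, no member meets $S'$. For $t_1\le\tau\le t$, the member $Z_\tau$ meets $S$ but not $S'$, because $Z_\tau\cap S\subseteq\{d=0\}$. This proves the claim.

The last node of the path meets $C$ in $Z_{t_1}\cap S$. Its value of $w$ is zero, so it is a leaf. Each split on the path lowers the dimension of the projection of $C\cap V$ on the $x$-space. There are thus at most $n$ side nodes. Attaching the trees given by induction yields Strahler number at most $w$ and at most $n(n+1)^{w-1}+1\le(n+1)^w$ leaves.

If $C\subseteq B$ and each $d$ is a sum of literals, start from the root $B$. Replace each split by successive branchings that set the literals of $d$ to zero. Those literals that are already fixed have value zero, since $Z_t$ meets $V$. On every side node some literal of $d$ equals one, so the claim holds as before. The path again has at most $n$ branchings. □

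PROOF OF THEOREM 1. Every $x$ in the projection of $P$ is a convex combination of integer points with full-dimensional fibers. Since $\mathrm{Conv}(P_I)\subseteq P_T$, the fiber $P_T(x)$ is full-dimensional whenever $P(x)\ne\emptyset$.

Call the $k$ rows in the statement the *final rows*. For a final row $a$ with $a^y\ne0$, let $C_a$ be the set of $z\in P_T$ such that

- $a(z)=0$,
- $h(z)>0$ for every row $h$ of $P$ with $h^y\ne0$, and
- $h(z)>0$ for every final row $h$ for which $h^y$ is not a non-negative multiple of $a^y$.

The set $C_a$ is convex. For $(x,y)\in C_a$, the fiber $P_T(x)$ coincides near $y$ with the halfspace $\{y':a(x,y')\ge0\}$.

Let $E_t$ be the set of $(x,y)\in C_a$ such that $y$ lies on the boundary of $P_t(x)$. Then $E_0=\emptyset$ and $E_T=C_a$. The sets $E_t$ increase, because the fibers shrink and always contain $y$. If $x$ lies in a term of $\mathcal D_t$, then $P_t(x)=P_{t-1}(x)$. This gives condition (b) of Lemma 1.

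For condition (a), note that $E_t$ is the union of the sets $C_a\cap\{h=0\}$, where $h$ ranges over the at most $K$ added rows of $P_t$ with $h^y\ne0$. Suppose that such a set contains $(x,y)$. Then $h(x,\cdot)$ vanishes at $y$ and is non-negative on the halfspace above near $y$. Hence $h^y=\lambda a^y$ for a rational $\lambda>0$. The function $h-\lambda a$ depends only on $x$. It equals $h$ on $C_a$, so it is non-negative there. A positive multiple $d$ of it is integral, and $C_a\cap\{h=0\}=C_a\cap\{d=0\}$.

Apply Lemma 1, and branch each leaf that meets $C_a$ on its disjunction $\mathcal D_t$. The resulting tree has at most $s(n+1)^K$ leaves, and they all miss $C_a$. Attach the tree for the second final row to each leaf of the tree for the first, and so on. We obtain at most $(s(n+1)^K)^k$ leaves, each of which misses every $C_a$.

Let $x$ lie in a leaf, and suppose that $P_T(x)\ne P(x)$. Since $P_T(x)$ is full-dimensional, it has a facet whose inequality is not valid for $P(x)$. Let $y$ be a relative interior point of this facet. Among the rows of $P$ and the final rows, some row $a$ with $a^y\neq0$ is tight at $(x,y)$, and every such row defines this facet of the fiber. Consequently none of them is a row of $P$, and their $y$-parts are positive multiples of each other. Thus $(x,y)\in C_a$, a contradiction. □

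PROOF OF THEOREM 2. We first prove (i). Let $a_1,\dots,a_k$ be the final rows. For $i=0,\dots,k$, we construct a variable tree with Strahler number at most $i(K+q)$ in which every slack leaf $G$ satisfies
$$P_T\cap G=P\cap G\cap\{a_{i+1}\ge0,\dots,a_k\ge0\}.\tag{1}$$
For $i=0$, the root alone will do. A subface of a face that is not slack is not slack either, so only slack leaves need to be extended.

Let $G$ be a slack leaf at stage $i<k$, and put $a:=a_{i+1}$. By the *other rows* we mean those rows among $a_{i+2},\dots,a_k$ and the rows of $P$ that are not valid for $B$. Let $F(z)$ be the smallest face of $B$ containing $z$. Define
$$C:=\{z\in G:\ a(z)=0,\ \text{all other rows are strict at }z,\ a\text{ is not constant on }F(z)\}.$$
This set is convex. By (1), in a neighbourhood of any $z\in C$, the set $P\cap G$ coincides with $G$, and $P_T\cap G$ coincides with $G\cap\{a\ge0\}$. Moreover, $F(z)$ contains points with $a<0$ arbitrarily close to $z$.

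Let $E_t$ be the set of $z\in C$ such that $a\ge0$ is valid for $P_t\cap F(z)$. These sets increase from $E_0=\emptyset$ to $E_T=C$. If $z$ lies in a term of $\mathcal D_t$, then so does $F(z)$, and therefore $P_t\cap F(z)=P_{t-1}\cap F(z)$. This gives condition (b) of Lemma 1.

To verify condition (a), let $z\in E_t$. The points of $F(z)$ near $z$ with $a<0$ belong to $P$ but not to $P_t$. Hence one of the added rows $h$ of $P_t$ is violated by points of $F(z)$ arbitrarily close to $z$. As $z\in P_T$, we have $h(z)=0$. Also, $h\ge0$ on $G\cap\{a\ge0\}$ near $z$. By Farkas' lemma,
$$h=\lambda a+\sum_\ell\mu_\ell\,\ell\quad\text{on }G,$$
where $\lambda\ge0$, $\mu_\ell\ge0$, and $\ell$ ranges over the literals that vanish at $z$. Since $h$ takes negative values on $F(z)$, we have $\lambda>0$.

Let $d$ be the sum of the literals with $\mu_\ell>0$. Then $z\in C\cap\{h=0\}=C\cap\{d=0\}$. For every $z'$ in this set we have $h=\lambda a$ on $F(z')$, so $z'\in E_t$. Each added row $h$ gives only one set $C\cap\{h=0\}$. Thus (a) holds with sums of literals.

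Take the variable tree of Lemma 1 and restrict it to $G$. At each leaf that meets $C$, attach the restriction of the tree of the corresponding $\mathcal D_t$. The result has Strahler number at most $K+q$, and its leaves miss $C$.

It remains to show that $a$ can be dropped from (1) on each slack leaf $L$ of this tree. Suppose that $z'\in P\cap L$ satisfies $a_{i+2},\dots,a_k\ge0$ and $a(z')<0$. Then $a\ge0$ is not valid for $B$. At the point $z^\circ\in L$ of Definition 4, the row $a$ and all other rows are therefore strict. After a small perturbation, the same holds at a relative interior point of $L$. The open segment from that point to $z'$ contains a point $z$ with $a(z)=0$. All other rows are strict at $z$, and $a$ is not constant on $F(z)=L$. Hence $z\in C\cap L$, a contradiction. This proves (i).

We now prove (ii). There is a rational $M\ge0$ such that $g+Md_L\ge0$ is valid for $P$ for every leaf $L$. If $P\cap L\ne\emptyset$, this follows from LP duality, since $P\cap L=P\cap\{d_L\le0\}$. Otherwise it follows because $d_L$ is bounded away from zero on $P$ and $g$ is bounded below.

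For a node $F$, put $h_F:=g+Md_F$, and let $\sigma(F)$ be its Strahler number. We show by induction that any polyhedron $P'\subseteq P$ can be transformed into $P'\cap\{h_F\ge0\}$ with at most $\sigma(F)$ further rows present at any time. For a leaf there is nothing to do.

Otherwise, let $F$ branch on $x_j$. Name its children $F'$ and $F''$ so that $\sigma(F'')\le\sigma(F)-1$. Derive $h_{F'}\ge0$, keep it, and then derive $h_{F''}\ge0$. This uses at most $\max\{\sigma(F'),1+\sigma(F'')\}\le\sigma(F)$ rows. On each of the two faces $x_j=0$ and $x_j=1$, the function $h_F$ equals one of $h_{F'}$ and $h_{F''}$. On $B$ it is at most both. So the two rows can be replaced by $h_F\ge0$ in one step. At the root we have $h_B=g$. □

PROOF OF COROLLARY 1. Let $v\in\{0,1\}^n$, and let $y$ be an interior point of $P(v)$. An inequality that is valid for $P_I$ and tight at $(v,y)$ does not involve the continuous variables. It then holds at all 0-1 vectors, so it is valid for $B$. Hence every face is slack.

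The function $g$ is bounded below on $P$, because every recession direction of $P$ has zero $x$-part and $g\ge0$ on the non-empty set $P_I$. The two inequalities now follow from Theorem 2 with $q=1$.

Next consider $P=\{(x,y)\in[0,1]^n\times\mathbb R:\ y\ge-\sum_j|x_j-v_j|\text{ for all }v\in\{0,1\}^n\}$ and $g=y$. Above the midpoint of every edge of the cube, $P$ has points with $y<0$. Hence $\sigma^*=n$. If $P_T$ satisfies $y\ge0$, then $P_T=\mathrm{Conv}(P_I)=P\cap\{y\ge0\}$. Theorem 2(i) with $k=1$ gives $n\le K^*+1$.

For the other extreme, take the instance of Section 4 with $r=K(K+1)/2$. The proof of Proposition 2 below shows that $\sigma^*=r$ and $K^*\le K$. □

PROOF OF COROLLARY 2. The tree of Theorem 2(i) has a leaf $L$ at depth at most $K(K+q)\le(n-3)/2$. Set all free variables of $L$ to zero. The resulting 0-1 point and all of its neighbours are feasible, so $L$ is slack. Hence $P_T\cap L=P\cap L$. This set contains a point with $\sum_jx_j=n/2$. □

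PROOF OF THEOREM 3. Let $\delta>0$ be the minimum of $5^{-n-1}$ and of the values $\min\{d_L(z):z\in P\}$ over all leaves $L$. It has polynomial size.

Consider a node $F$ at depth $m$ that is reached by the decisions $x_{j_i}=b_i$, $i=1,\dots,m$. Let $\ell_i:=|x_{j_i}-b_i|$ be the corresponding literals. Put $\omega:=5^{-m-1}$ and
$$f_F:=\sum_{i=1}^m5^{-i}(x_{j_i}-b_i),\qquad f_F^\pm:=f_F\pm2\omega.$$

We associate a list of functions with each node. The list of a leaf is $f_F^+,f_F^-$. The list of a node that branches on a variable $u$ consists of $f_F^+$, the list of the child $u=0$, the list of the child $u=1$, and $f_F^-$. The list of the root has $4N-2$ entries. It begins with the constant $2/5$ and ends with the constant $-2/5$.

Every consecutive pair $f,f'$ in this list belongs to a node $F$ in one of four ways.

| Case | $f-f_F$ | $f'-f_F$ |
|---|---|---|
| 1. $F$ is a leaf | $2\omega$ | $-2\omega$ |
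| 2. Entering the first child | $2\omega$ | $\omega(u+2/5)$ |
| 3. Between the children | $\omega(u-2/5)$ | $\omega(u-3/5)$ |
| 4. Leaving the second child | $\omega(u-7/5)$ | $-2\omega$ |

In all cases $\delta\le f-f'<1$ on $B$. Put $m':=m$ in case 1. In the other cases put $m':=m+1$ and $\ell_{m'}:=u$. Write $d_i:=\ell_1+\dots+\ell_i$.

*Claim.* Let $z\in P$ satisfy $f(z)\ge0>f'(z)$. Then $d_{m'}(z)\ge\delta$. Moreover, $d_{i-1}(z)\ge\delta$ for every $i\le m'$ with $\ell_i(z)=1$.

First let $i\le m$ and $\ell_i(z)=1$. Both $f(z)$ and $f'(z)$ differ from the $i$-th term $\pm5^{-i}$ of $f_F(z)$ by at most
$$d_{i-1}(z)+\sum_{i<l\le m}5^{-l}+2\omega\ \le\ d_{i-1}(z)+5^{-i}/2.$$
Since $f(z)\ge0>f'(z)$, it follows that $d_{i-1}(z)\ge5^{-i}/2\ge\delta$.

In case 1, the remaining assertion $d_m(z)\ge\delta$ holds by the choice of $\delta$. In the other cases we use $|f_F|\le d_m$ and $2\omega/5\ge\delta$.

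- In case 2, $f'(z)<0$ gives $f_F(z)<-2\omega/5$, so $d_m(z)\ge\delta$.
- In case 3, $f(z)\ge0$ gives $d_m(z)+u\ge\delta$. If $u=1$, then $f'(z)<0$ gives $f_F(z)<-2\omega/5$, so $d_m(z)\ge\delta$.
- In case 4, $f(z)\ge0$ gives $f_F(z)\ge2\omega/5$, so $d_m(z)\ge\delta$.

This proves the claim.

Put $h_i:=f'+d_i/\delta$. Since $f\ge0$ implies $f'>-1$, the claim shows that $h_{m'}\ge0$ is valid for $P\cap\{f\ge0\}$. It also shows that $h_{i-1}\ge0$ is valid for $P\cap\{f\ge0\}\cap\{\ell_i=1\}$. Where $\ell_i=0$, we have $h_{i-1}=h_i$. In the presence of the row $f\ge0$, we can therefore pass from $h_{m'}$ to $h_0=f'$ in $m'\le n$ elementary steps.

We now move along the list. The two rows are always $f\ge0$ and $\bar f\ge0$, where $f$ is the current entry, and $\bar f$ is a function of $x$ with $\bar f-f\ge\delta$ on $B$. One initial step establishes this with $f=2/5$ and $\bar f=1$.

To advance, first replace $\bar f$ by $\bar f-f$. Let $\kappa:=\delta/(1+n/\delta)$. Since $h_{m'}\le1+n/\delta$ on $B$, the function $\bar f-f-\kappa h_{m'}$ is non-negative on $B$. It is therefore a non-negative combination of the constant $1$ and at most $n$ literals. Subtract these terms one at a time. All rows obtained in this way, including $\bar f-f$, are at least $\kappa h_{m'}$ on $B$, so they are valid for $P\cap\{f\ge0\}$. Rescale the last one to $h_{m'}$, and strengthen it to $f'$. The row $f$ now takes the role of $\bar f$.

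Each of the $4N-3$ advances takes at most $2n+2$ steps, and all coefficients have polynomial size. The final row is $-2/5\ge0$. □

PROOF OF PROPOSITION 1. Write $P_t=Q_5\cap\{h_t\ge0\}$ with $h_0=1$. Let $U_t$ be the set of 0-1 points with $h_t<0$. We show by induction that $U_t$ is affinely independent, so that $|U_t|\le6$.

Let step $t$ use the variable $x_j$, and let $F$ be one of the facets $x_j=0$ and $x_j=1$. The centre of $F$ is an interior point of $Q_5\cap F$ relative to $F$. The function $h_{t-1}$ is non-negative there, since otherwise $U_{t-1}$ would meet all eight antipodal pairs of vertices of $F$. Thus there are only two possibilities.

- $h_{t-1}\ge0$ on $Q_5\cap F$. Then the same holds for $h_t$. Since $Q_5$ contains the midpoint of any two distinct vertices, $|U_t\cap F|\le1$.
- $h_{t-1}$ takes both signs on $Q_5\cap F$. Its hyperplane then passes through the relative interior of this set. As $P_t\cap F=P_{t-1}\cap F$, the function $h_t$ is a positive multiple of $h_{t-1}$ on $F$. Hence $U_t\cap F=U_{t-1}\cap F$.

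It follows that either $U_t=U_{t-1}$, or $U_t$ consists of an affinely independent set in one facet and at most one point in the opposite facet. This completes the induction.

Finally, if $h_t$ were negative at the centre of the cube, then $U_t$ would meet all sixteen antipodal pairs of vertices. This is impossible. □

PROOF OF PROPOSITION 2. Fixing one vertex of a triangle reduces its LP value to $2$. For a group of $b$ triangles, the inequality $\sum y_{uv}\le2b$ is therefore proved by a variable tree with Strahler number $b$. By Theorem 2(ii), it can be derived in width $b$. Taking $b=r$ gives the upper bound in (ii). For the upper bound in (i), treat groups of at most $K,K-1,\dots,1$ triangles in this order, and keep one row for each finished group.

Next we show that every variable tree that proves the optimal value has Strahler number at least $r$. Call a node *good* if no triangle has all three vertices fixed to the same value. A good node with $i$ untouched triangles has LP value $2r+i$, so it is not a leaf if $i\ge1$. Branching in an untouched triangle gives two good children with $i-1$ untouched triangles. Branching elsewhere gives at least one good child with $i$ untouched triangles. By induction on the tree, the node has Strahler number at least $i$.

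All faces are slack, as shown at the start of the proof of Corollary 1. Theorem 2(i) thus gives $r\le k(K+1)$. This proves the lower bounds in (i) and (ii).

For (iii) we count the integer points in a convex leaf, a standard method for general trees (see [8]). For $\theta\in[0,1]^r$, let $x(\theta)$ assign the values $(\theta_i,1-\theta_i,1-\theta_i)$ to the $i$-th triangle. The largest objective value in the fiber $P(x(\theta))$ is $3r-\sum_i|1-2\theta_i|$.

Suppose that the LP value of $P_T$ is at most $3r-\alpha r$. Let $L$ be a leaf of the tree of Theorem 1 for which $A:=\{\theta\in\{0,1\}^r:x(\theta)\in L\}$ is non-empty. Let $\bar\theta$ be the mean of $A$. Since $L$ is convex and $P\cap L=P_T\cap L$, we have $\sum_i|1-2\bar\theta_i|\ge\alpha r$.

The binary entropy satisfies $H(\xi)\le\ln2-(1-2\xi)^2/2$. Subadditivity of entropy and the Cauchy–Schwarz inequality give
$$\ln|A|\le\sum_{i=1}^rH(\bar\theta_i)\le r\ln2-\alpha^2r/2.$$
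The leaves cover all $2^r$ points $x(\theta)$ with $\theta\in\{0,1\}^r$. Hence there are at least $e^{\alpha^2r/2}$ leaves. Theorem 1 bounds their number by $(s(n+1)^K)^K$, and taking logarithms gives (iii). □
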